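# An entropy lower bound for regular Wasserstein gradient flows in probability measure decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Ryan and Tong introduced a constraint controlled Wasserstein gradient flow that splits a probability measure into $K$ groups, and proved that it approaches feasibility and stationarity. We bound from below the loss attained by its regular solutions, a class containing all smooth positive solutions with suitable decay. Take equal weights and a strongly log-concave population whose potential has bounded higher derivatives. For the variance loss (with a positive eigenvalue) and the Elo loss (in log-skill coordinates), every global regular solution ends a fixed amount above the optimal value. For a Gaussian population and the $K$-means loss, it ends at the *largest* feasible value, and explicit Gaussian initial data admit no global regular solution. Convergence to the worst value also occurs for a bounded kernel that meets the hypotheses of their convergence theorem. The bounds do not cover singular solutions or particle discretizations.

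## 1 Introduction

Online platforms often divide their users into groups, such as leagues of players or clusters of customers. Han, Ryan and Tong (2024), henceforth HRT, model this task as an optimization problem over probability measures and approach it with a gradient flow. This paper asks how good the groups produced by that flow can be.

Let $\pi$ be a probability density on $\mathbb R^d$. Fix $K\ge2$ positive weights $p_k$ with sum one. For a vector $\mu=(\mu_1,\dots,\mu_K)$ of probability measures with finite second moments, write $\bar\mu=\sum_kp_k\mu_k$. We call $\mu$ *feasible* if $\bar\mu=\pi$.

**Problem 1 (Decomposition with specified weights).** Given a symmetric kernel $\ell$, minimize over feasible $\mu$ the loss
$$F(\mu)=\sum_kp_kL(\mu_k),\qquad L(\nu)=\iint\ell(x,y)\,d\nu(x)\,d\nu(y).$$

Denote the optimal value by $F_{\min}$. The *trivial* decomposition $(\pi,\dots,\pi)$ assigns users at random and has loss $L(\pi)$. HRT study two losses.

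**Example 1 (Variance loss).** Here $\ell(x,y)=(x-y)^\top W(x-y)$ with $W$ symmetric. The choice $W=\mathrm{Id}$ gives the $K$-means loss.

**Example 2 (Elo loss).** Here $d=1$, and $\ell$ is the squared deviation of the winning probability from $1/2$. We use the logarithm of skill as the coordinate, both for the loss and for the flow. Thus $\ell(x,y)=h(x-y)$ with $h(z)=\frac14\tanh^2(z/2)$.

The constraint controlled gradient flow (CCGF) of HRT makes $\mathrm{KL}(\bar\mu\|\pi)$ decay exponentially. Their Theorem 2 also bounds the smallest stationarity residual up to time $T$ by $O(T^{-1/2})$. That theorem takes a global solution as given and makes no claim about the limiting loss. One would like to add that smooth data give smooth solutions, and that these solutions find good decompositions. We show that the two additions can be incompatible, including on HRT's Gaussian test problem.

**1.1 Literature review.** The CCGF originates with Liu, Tong and Liu (2021), who used it for sampling under moment constraints. HRT is the closest work to ours. We know of no earlier lower bound on the loss reached by their flow.

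As a PDE, the flow is a cross-diffusion system in which several species share one pressure. For such systems without drifts, Druet, Hopf and Jüngel (2022) construct short-time classical solutions on the torus. With independent drifts in one dimension, Mészáros and Parker (2025, 2026) construct global weak solutions. Weak solutions need not be unique (Elbar and Parker 2026; Carrillo et al. 2026). Finite-time singularities are known in related models; see Béjar-López et al. (2025) and the discussion in Mészáros and Parker (2026). The CCGF differs from these systems because its diffusion coefficient is a feedback multiplier, which can be negative and can grow without bound.

Two of our tools are classical. The entropy we use is the Shannon entropy of cross-diffusion theory, weighted as in Druet, Hopf and Jüngel. Proving breakdown by forcing an integral to exceed an a priori bound is familiar from fluid dynamics (Sideris 1985). What we add is a link between this entropy and optimal decompositions, together with control of the multiplier. The latter uses the Bakry–Émery calculus (Bakry, Gentil and Ledoux 2014).

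**1.2 Our contributions.** The results concern regular solutions (Definition 3) under the smoothness conditions of Assumption 1. For equal weights and strongly log-concave $\pi$, they are as follows.

1. There is a threshold $F^\sharp$ such that a regular solution can remain a fixed amount below it only for a bounded time (Theorem 1). The threshold strictly exceeds $F_{\min}$ for the Elo loss, and for the variance loss whenever $W$ has a positive eigenvalue (Corollary 1).
2. For Gaussian $\pi$ and the $K$-means loss, $F^\sharp$ is the maximum feasible loss. We give an explicit lower bound at all times, with constants independent of $d$ and $K$ and a sharp exponential rate (Theorem 2).
3. For a standard Gaussian and a suitable bounded kernel, every global regular solution converges to the unique worst decomposition (Theorem 3).

The first result extends to unequal weights and log-Sobolev populations if the Fisher information stays bounded.

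Section 2 defines the threshold, and Section 3 recalls the flow. Section 4 derives a necessary condition for regularity. Section 5 gives the general lower bound, Section 6 treats the two worst-case instances, and Section 7 concludes. Proofs are in the appendix.

## 2 Structural results and interpretation

The following assumption holds throughout.

**Assumption 1.** We have $\pi=e^{-U}$. The functions $U$ and $\ell$ are smooth, and their derivatives of each order at least two are bounded. For some $\kappa>0$, every density $\nu$ satisfies the log-Sobolev inequality $\int|\nabla\log(\nu/\pi)|^2d\nu\ge\kappa\,\mathrm{KL}(\nu\|\pi)$.

Gaussian populations and both example losses qualify. Set
$$H(\mu)=\mathrm{KL}(\bar\mu\|\pi),\qquad V_k(x)=2\int\ell(x,y)\,d\mu_k(y),\qquad \mathcal L=\Delta-\nabla U\cdot\nabla .$$

**Definition 1 (Unmixing rate and threshold).** The *unmixing rate* and the *pressure strength* of $\mu$ are
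$$G(\mu)=\sum_kp_k\int\mathcal LV_k\,d\mu_k,\qquad \Pi(\mu)=\sup_\psi\sum_kp_k\int\nabla\psi\cdot\nabla V_k\,d\mu_k,$$
where $\psi\in C_c^\infty$ satisfies $|\nabla\psi|\le1$ and $|\Delta\psi|\le1$. The *threshold* is
$$F^\sharp=\min_{\mathcal Z}F,\qquad \mathcal Z=\{\mu\text{ feasible}:\ G(\mu)\le0\text{ or }\Pi(\mu)=0\}.$$

We will see that $G$ is the rate at which the loss gradient makes a user's position informative about the user's group. The quantity $\Pi$ measures the force that the constraint has to resist.

The trivial decomposition has $G=0$, so $F_{\min}\le F^\sharp\le L(\pi)$. Both minima are attained by the next lemma.

**Lemma 1.** (i) We have $\int(1+|x|^2)|\bar\mu-\pi|\,dx\le C(\sqrt H+H)$.

(ii) Every sequence with $H\to0$ has a subsequence converging in the Wasserstein distance $W_2$ to a feasible decomposition. In this topology, $F$ and $G$ are continuous and $\Pi$ is lower semicontinuous.

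An optimal decomposition assigns each user to the cheapest group, once the groups are suitably priced. The resulting cost typically has a kink where two groups meet. Any kink excludes the decomposition from $\mathcal Z$.

**Proposition 1.** Let $\mu$ be optimal. There are constants $c_k$ such that each $\mu_k$ is concentrated on $\{V_k-c_k=P\}$, where $P=\min_k(V_k-c_k)$. If $\mu\in\mathcal Z$, then $P$ is continuously differentiable.

**Corollary 1.** We have $F^\sharp>F_{\min}$ for the Elo loss, and for the variance loss whenever $W$ has a positive eigenvalue.

The eigenvalue condition is necessary. If $W$ is negative semidefinite, the trivial decomposition is optimal by (A.1) below.

## 3 Preliminaries on the gradient flow

For $K$-tuples of vector fields, let $\langle u,v\rangle=\sum_k\int u_k\cdot v_k\,d\mu_k$, with norm $\|\cdot\|$. A single field $v$ stands for $(v,\dots,v)$. Define the relative score and the Fisher information by
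$$s=\nabla\log(\bar\mu/\pi),\qquad I=\int|s|^2d\bar\mu .$$
The Wasserstein gradients of $F$ and $H$ are $\nabla F=(p_k\nabla V_k)_k$ and $\nabla H=(p_ks)_k$.

**Definition 2 (Wasserstein CCGF).** For $\alpha>0$, the flow is
$$\partial_t\mu_k+\nabla\cdot(\mu_k\phi_k)=0,\qquad \phi_k=-p_k(\nabla V_k+\lambda s),\tag{1}$$
where $\lambda$ equals
$$\lambda^*=\frac{\alpha H-\langle\nabla F,\nabla H\rangle}{\|\nabla H\|^2}.$$
We also allow the variant $\lambda=\max\{\lambda^*,0\}$ of HRT's Remark 1. All results hold for both versions.

**Definition 3 (Regular solution).** A $W_2$-continuous curve of densities on $[0,T)$ is a *regular solution* if:

1. $H>0$, $I$ is locally bounded in time, and $\lambda$ is locally absolutely continuous;
2. equation (1) holds in the sense of distributions;
3. $\log\bar\mu$ and its first two weak spatial derivatives are locally bounded on $(0,T)\times\mathbb R^d$.

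The solution is *global* if $T=\infty$.

Condition 3 makes the velocities locally Lipschitz, which is the usual condition for particle trajectories to be well defined. No derivatives of the individual $\mu_k$ are required, and no bound need be uniform as $t\to T$.

For example, a solution with $H>0$ is regular if, locally uniformly in time, the $\mu_k$ have Gaussian tails and the $\log\mu_k$ are smooth with polynomially bounded derivatives. A solution whose score jumps across an interface is not regular.

We write $F(t)$ for $F(\mu(t))$, and similarly for other quantities. Fix $H_0>0$. Constants may depend on $\ell,\pi,p,\alpha$ and $H_0$.

**Lemma 2.** A regular solution with $H(0)\le H_0$ has the following properties.

(i) Almost everywhere, $\dot H=\langle\nabla H,\phi\rangle\le-\alpha H$, with equality where $\lambda\ne0$. Hence $\int_a^T\sqrt H\,dt\le\frac2\alpha\sqrt{H(a)}$.

(ii) The quantities $|F|$, $|G|$, $\|\phi\|$, $\lambda^2I$ and $\lambda^2H$ are at most $C$.

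(iii) For a constant $A>0$, we have $\frac d{dt}(F+A\sqrt H)\le-\|\phi\|^2$. Hence $\int_0^T\|\phi\|^2dt\le C$.

## 4 A necessary condition for regularity

Position can reveal at most $\log K$ units of information about a label with $K$ values. The next lemma turns this fact into a constraint on the flow.

**Lemma 3.** Let $D=\sum_k\mathrm{KL}(\mu_k\|\pi)$ and $D_0=(\log K+H_0)/\min_kp_k$. Along a regular solution with $H(0)\le H_0$, we have $0\le D\le D_0$ and, in the sense of distributions, $\dot D=G-\lambda I$. Therefore
$$\Big|\int_a^b(G-\lambda I)\,dt\Big|\le D_0\qquad(0<a<b<T).\tag{2}$$

The main difficulty is to remove the term $\lambda I$. Decay of $H$ alone does not make $I$ small, because the mixture could oscillate rapidly. Since $\lambda^2I$ is bounded, we aim to show that $|\lambda|$ is large.

Let $Q$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto the closure of $\{(\nabla\psi,\dots,\nabla\psi):\psi\in C_c^\infty\}$. Put $N=\|Q\phi\|^2$. With equal weights, $N$ measures the squared speed of the mixture.

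**Lemma 4.** Along a regular solution with $H(0)\le H_0$,
$$\Pi\le\sqrt{KN}+C|\lambda|\sqrt H .$$

Thus a slowly moving mixture under pressure needs a large multiplier. Conversely, a large positive multiplier keeps the mixture slow in the future, and a large negative one means that it was slow in the past.

**Lemma 5.** Suppose $p_k=1/K$ and $\nabla^2U\succeq\kappa_0\mathrm{Id}$ for some $\kappa_0>0$. There are constants $\Lambda,C>0$ with the following property. For a regular solution with $H(0)\le H_0$ and an interval $[a,b]\subset(0,T)$, set
$$E=C\sqrt{H(a)}+C\int_a^b\frac{dt}{|\lambda|}.$$
If $\lambda\ge\Lambda$ on $[a,b]$, then $N(b)\le N(a)+E$. If $\lambda\le-\Lambda$ on $[a,b]$, then $N(a)\le N(b)+E$.

We consider two settings.

- **(E)** The weights are equal and $\pi$ is strongly log-concave, as in Lemma 5.
- **(B)** The weights are arbitrary, and we consider solutions with $I\le I_0$ at all times. Constants may then depend on $I_0$.

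**Proposition 2.** In either setting, for each $c>0$ there are $\varepsilon_0>0$ and $B<\infty$ with the following property. If a regular solution with $H(0)\le H_0$ has $H\le\varepsilon_0$ and $\Pi\ge c$ on $[a,b]\subset(0,T)$, then
$$\Big|\int_a^bG\,dt\Big|\le B .$$

The bound does not depend on the length of the interval.

## 5 Lower bound for the CCGF

**Theorem 1.** Suppose Assumption 1 and either (E) or (B) hold. Consider regular solutions with $H(0)\le H_0$, and let $A$ be as in Lemma 2.

(i) For each $\gamma<F^\sharp$ there is $T^*<\infty$ such that every solution with $F\le\gamma$ on $[0,T)$ has $T\le T^*$. This applies whenever $F(0)+A\sqrt{H(0)}\le\gamma$.

(ii) Every global regular solution satisfies
$$F(t)\ge F^\sharp-A\sqrt{H(0)}\,e^{-\alpha t/2}\qquad\text{for all }t\ge0 .$$

For the losses in Corollary 1, the limiting optimality gap is at least $F^\sharp-F_{\min}>0$. This number depends on neither the initial data nor $\alpha$.

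Part (i) applies to any time window. So a weak solution that keeps $F\le\gamma$ and $H\le H_0$ in one of these settings fails to be regular on every window longer than $T^*$.

## 6 Case studies

**6.1 Clustering a Gaussian population.** This is the setting of HRT's Examples 5 and 6.

**Theorem 2.** Let $\pi=\mathcal N(0,\Sigma)$ be nondegenerate, $\ell(x,y)=|x-y|^2$ and $p_k=1/K$. Let $\sigma^2$ be the largest eigenvalue of $\Sigma$. Then $F^\sharp=L(\pi)=2\operatorname{tr}\Sigma$ is the maximum feasible loss. Every global regular solution satisfies
$$\sqrt{F(t)}\ge\sqrt{L(\pi)}-2\sigma\sqrt{H(0)}\,e^{-\alpha t/2}\qquad(t\ge0).\tag{3}$$
Moreover, $F(t)\to L(\pi)$ and all group means converge to $0$. If (3) fails at $t=0$, regular solutions from those data have bounded lifespan.

The ratio of this limit to the optimum is unbounded in $K$. Indeed, $F_{\min}\le2W_2^2(\pi,\frac1K\sum_k\delta_{y_k})$ for any points $y_k$, so $F_{\min}\to0$ as $K\to\infty$.

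**Example 3 (Gaussian data with no global regular solution).** Let $d=1$, $K=2$, $\pi=\mathcal N(0,1)$ and $\mu_{1,2}(0)=\mathcal N(\pm\frac12,\frac34)$. Then $F(0)=3/2$. Jensen's inequality and a Gaussian integral give
$$H(0)\le\log\int\frac{\bar\mu^2}{\pi}\,dx=\log\frac{2(e^{1/5}+e^{-1/3})}{\sqrt{15}}<10^{-3}.$$
Hence $\sqrt{F(0)}+2\sqrt{H(0)}<1.29<\sqrt2$. There is no global regular solution, whatever the value of $\alpha$.

The initial diffusion coefficient is positive here. At $t=0$ we have $\sum_kp_k\mu_kV_k'=-3\bar\mu'$ and $\int xs\,d\bar\mu=0$. This gives $\langle\nabla F,\nabla H\rangle=-3I/2$, so $\lambda^*(0)>0$.

**Example 4 (The rate is sharp).** Let $\Sigma=\mathrm{Id}$ and $\mu_k(t)=\mathcal N(0,r(t)^2\mathrm{Id})$, where $r(t)\in(0,1)$ solves
$$\tfrac d2(r^2-1-2\log r)=H(0)e^{-\alpha t}.$$
The fields $\nabla F$ and $-\nabla H$ are positive multiples of $x$, so $\lambda^*>0$. The velocity in (1) is the unique multiple of $x$ that gives $\dot H=-\alpha H$, namely $(\dot r/r)x$. Thus the curve is a global regular solution, and
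$$\sqrt{L(\pi)}-\sqrt{F(t)}=\sqrt{2d}\,(1-r)\sim\sqrt{2H(0)}\,e^{-\alpha t/2}.$$
The exponent in (3) is therefore exact, and the constant $2$ cannot be lowered below $\sqrt2$.

HRT's particle experiments do separate the groups. This is consistent with Theorem 2, because a finite particle scheme is not a regular solution. However, a state with distinct group means cannot be the limit of a regular solution.

**6.2 A bounded kernel.** HRT's convergence theorem assumes a bounded kernel with bounded gradient and a log-Sobolev population. The $K$-means kernel is unbounded, but the worst case also occurs under those hypotheses.

**Theorem 3.** Let $\pi=\mathcal N(0,\mathrm{Id})$. There is a bounded symmetric kernel satisfying Assumption 1 and $|\nabla\ell|\le1$ with the following property. For every $K\ge2$ and equal weights, the trivial decomposition is the unique feasible maximizer of $F$, and every global regular solution converges to it in $W_2$.

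So, for global regular solutions, those hypotheses cannot guarantee any limiting improvement over random assignment, however the flow is initialized.

## 7 Conclusion

For the losses in Corollary 1, an optimal decomposition has a positive unmixing rate. In settings (E) and (B), a regular solution can sustain that rate only for a bounded time. A proof of convergence to an optimum in these settings must therefore admit non-regular solutions or change the dynamics.

We have not proved short-time existence of regular solutions for general data, nor described how regularity is lost. Our lifespan bounds hold whether it fails at once or later. It also remains open whether the Fisher information bound in (B) can be removed, and what happens when the weights evolve.

## Appendix: Omitted proofs

We use cutoffs $\chi_R\in C_c^\infty$ that increase to $1$ and satisfy $|\nabla\chi_R|\le C\mathbf 1_{\{|x|\ge R\}}/(1+|x|)$. They give two facts.

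- **(C1)** If $|j|/(1+|x|)$ is integrable, then $\nabla\cdot j$ tested against $\chi_R$ tends to zero.
- **(C2)** If $\mu$ is feasible and $\Pi(\mu)=0$, then $\langle\nabla\psi,\nabla F\rangle=0$ for every locally Lipschitz $\psi$ with $|\nabla\psi|\le C(1+|x|)$. This follows by scaling for $\psi\in C_c^\infty$, and then by cutting off and mollifying.

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Bolley and Villani (2005, Theorem 2.1) show that, for $\varphi\ge0$,
$$\int\varphi|\bar\mu-\pi|\,dx\le\Big(\frac32+\log\int e^{2\varphi}d\pi\Big)\Big(\sqrt H+\frac H2\Big).$$
Take $\varphi$ to be a small multiple of $1+|x|^2$. The exponential integral is finite by the log-Sobolev inequality and Herbst's argument. This proves (i).

If $H\to0$, then (i) and $\mu_k\le\bar\mu/p_k$ make the second moments uniformly integrable. Hence a subsequence converges in $W_2$, and its limit is feasible. The quantities $F$, $G$ and $\langle\nabla\psi,\nabla F\rangle$ are sums of integrals against $\mu_k\otimes\mu_k$ of continuous functions with at most quadratic growth. They are therefore continuous, and the supremum $\Pi$ is lower semicontinuous. ∎

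**Proof of Proposition 1.** The feasible set is closed under mixtures. So $\mu$ minimizes the linearized loss $\sum_kp_k\int V_k\,d\mu_k'$ over feasible $\mu'$. This is a transport problem from $\pi$ to $K$ points. Kantorovich duality gives the constants $c_k$.

Put $f_k=V_k-c_k$. These functions have bounded Hessians, so $P$ is semiconcave. By Alexandrov's theorem it is twice differentiable almost everywhere. Its distributional Hessian is $\nabla^2P\,dx-S$, where $S$ is a singular, positive semidefinite matrix measure.

At almost every point of $\{f_k=P\}$, the first two derivatives of $f_k$ and $P$ agree. Consequently,
$$G=\int(\operatorname{tr}\nabla^2P-\nabla U\cdot\nabla P)\,d\pi=\int\pi\,d(\operatorname{tr}S),$$
where the second equality is (C1) for $j=\pi\nabla P$.

If $G\le0$, then $S=0$. The distributional Hessian of $P$ is then bounded, so $P\in C^1$. If $\Pi=0$, then (C2) gives $0=\langle\nabla P,\nabla F\rangle=\int|\nabla P|^2d\pi$, so $P$ is constant. ∎

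**Proof of Corollary 1.** Since $F^\sharp$ is attained, it suffices to derive a contradiction from an optimal $\mu$ with $P\in C^1$.

*Variance loss.* Let $m_k$ and $m$ be the means of $\mu_k$ and $\pi$. Every feasible decomposition satisfies
$$F=L(\pi)-2\sum_kp_k(m_k-m)^\top W(m_k-m).\tag{A.1}$$
The function $P-2x^\top Wx$ is a minimum of affine functions with slopes $-4Wm_k$. Each is minimal on a set of positive measure. If $P\in C^1$, the slopes must all be equal. Then $W(m_k-m)=0$ for all $k$, and $F=L(\pi)$.

Now choose $e$ with $e^\top We>0$, and $\chi\in C_c^\infty$ with $\int\chi\,dx=1$. Starting from the trivial decomposition, subtract $\varepsilon\,e\cdot\nabla\chi$ from $p_1\mu_1$ and add it to $p_2\mu_2$. This is feasible for small $\varepsilon$, and it moves both means by nonzero multiples of $e$. By (A.1), $F_{\min}<L(\pi)$, a contradiction.

*Elo loss.* If $p_k\mu_k$ is replaced by $p_k\mu_k+\tau_k$, with each $\tau_k$ of mass zero, the loss changes by
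$$\sum_k\int f_k\,d\tau_k+\sum_k\frac1{p_k}\iint h(x-y)\,d\tau_k(x)\,d\tau_k(y).\tag{A.2}$$
Suppose $\tau_k$ adds mass $\varepsilon$ near $z$ and removes it near $z'\ne z$. As the neighborhoods shrink, its double integral is $\varepsilon^2(-2h(z-z')+o(1))$, which is negative.

No two functions $f_i,f_j$ coincide. Otherwise, exchanging mass between groups $i$ and $j$ near distinct points of their supports would make (A.2) negative.

The $f_k$ are real analytic, since $h$ is bounded and holomorphic in a strip. Ties therefore form a locally finite set. Up to a null set, the line is divided into intervals, each owned by one group, with adjacent intervals owned by different groups. At a boundary $z$ between groups $i$ and $j$, the condition $P\in C^1$ gives $f_i-f_j=O((x-z)^2)$.

Suppose some group owns two intervals. Take a shortest run of at least two consecutive intervals whose first and last owners agree. The run has at least two internal boundaries, and no other owner repeats. Move each internal boundary to the right by $\pi$-mass $\varepsilon$. Each group involved gains mass $\varepsilon$ at one boundary and loses it at another. The first sum in (A.2) is $O(\varepsilon^3)$ and the second is at most $-c\varepsilon^2$ for some $c>0$. This contradicts optimality.

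So every group owns one interval. At a boundary $z$ with group $i$ on the left and group $j$ on the right, the sign of $h'$ gives $V_i'(z)>0>V_j'(z)$. This contradicts $P\in C^1$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 2.** Definition 3 makes $\|\phi\|$ locally bounded. We use the standard chain rules for the continuity equation (Ambrosio, Gigli and Savaré 2008, Sections 8.1, 10.1.2 and 10.4). With locally bounded kinetic energy and Fisher information, they show that $F$ and $H$ are locally absolutely continuous, with $\dot F=\langle\nabla F,\phi\rangle$ and $\dot H=\langle\nabla H,\phi\rangle$. Thus
$$\dot H=-\alpha H-(\lambda-\lambda^*)\|\nabla H\|^2,$$
which proves (i).

Lemma 1 now bounds the second moments, and hence $|F|$, $|G|$ and $\|\nabla F\|$. With $p_{\min}=\min_kp_k$, we have
$$p_{\min}\kappa H\le p_{\min}I\le\|\nabla H\|^2\le I,\qquad |\lambda|\,\|\nabla H\|\le\|\nabla F\|+\frac{\alpha H}{\|\nabla H\|}\le C.$$
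This proves (ii).

Finally, $\nabla F=-\phi-\lambda\nabla H$ gives
$$\dot F=-\|\phi\|^2+\alpha\lambda H\le-\|\phi\|^2+C\sqrt H .$$
Since $\frac d{dt}\sqrt H\le-\frac\alpha2\sqrt H$, statement (iii) holds with $A=2C/\alpha$. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 3.** Since $\mu_k\le\bar\mu/p_k$,
$$\sum_kp_k\mathrm{KL}(\mu_k\|\pi)=\sum_kp_k\mathrm{KL}(\mu_k\|\bar\mu)+H\le\sum_kp_k\log\frac1{p_k}+H\le\log K+H_0.$$
This gives $0\le D\le D_0$.

The density $\mu_k$ is locally bounded and $\phi_k$ is locally Lipschitz in $x$. Under these conditions, the renormalization theorem of DiPerna and Lions (1989) gives, for $\Phi\in C^1$,
$$\partial_t\Phi(\mu_k)+\nabla\cdot(\Phi(\mu_k)\phi_k)=(\Phi(\mu_k)-\mu_k\Phi'(\mu_k))\,\nabla\cdot\phi_k .$$
Take $\Phi(z)=z\log(z+\varepsilon)$, let $\varepsilon\to0$, and add $U$ times (1). With $e_k=\mu_k\log(\mu_k/\pi)$, we obtain
$$\partial_te_k+\nabla\cdot(e_k\phi_k)=-\mu_k(\nabla\cdot\phi_k-\nabla U\cdot\phi_k).$$
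Summing over $k$ and using $\nabla\bar\mu=\bar\mu(s-\nabla U)$ gives
$$\partial_t\sum_ke_k+\nabla\cdot\Big(\sum_ke_k\phi_k-\lambda\bar\mu s\Big)=\sum_kp_k\mu_k\mathcal LV_k-\lambda\bar\mu|s|^2.\tag{A.3}$$

We check that (C1) applies to the flux, locally uniformly in time. For $\lambda\bar\mu s$ and $U\mu_k\phi_k$, this follows from Cauchy–Schwarz and the bounds on $I$, $\|\phi\|$ and the second moments. For the remaining term it suffices to bound $\int\mu_k\log^2\mu_k$.

The function $\sqrt{\bar\mu}$ is bounded in $W^{1,2}(\mathbb R^d)$, so $\bar\mu$ is bounded in $L^q$ for some $q>1$. Considering separately $z\ge1$, $e^{-|x|}\le z<1$ and $z<e^{-|x|}$ shows that
$$z\log^2z\le C\big(z^q+z|x|^2+e^{-|x|/2}\big).$$
This gives the required bound. Integrating (A.3) in space yields $\dot D=G-\lambda I$, and (2) follows. ∎

**Proof of Lemma 4.** For $\psi$ as in Definition 1, integration by parts gives
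$$\langle\nabla\psi,\nabla F\rangle=-\langle\nabla\psi,\phi\rangle+\lambda\int\mathcal L\psi\,d(\bar\mu-\pi).\tag{A.4}$$
The first term on the right is at most $\sqrt{KN}$. Since $|\mathcal L\psi|\le C(1+|x|)$, Lemma 1 bounds the second by $C|\lambda|\sqrt H$. ∎

We will also use the formula
$$N=\sup_{\psi\in C_c^\infty}\big(2\langle\nabla\psi,\phi\rangle-\|\nabla\psi\|^2\big).$$
By (A.4), each expression in the supremum is continuous in time. Thus $N$ is measurable, and $N\le\|\phi\|^2\le C$.

**Proof of Lemma 5.** Write $p=1/K$, $\nu=\sum_k\mu_k$ and $V=2\int\ell(\cdot,y)\,d\pi(y)$. Define
$$\beta_k=-p\nabla(V_k-V),\qquad \mathcal A=p(\lambda\mathcal L-\nabla V\cdot\nabla).$$
The Hessian of $\ell$, the second moments and $\|\phi\|$ are bounded. Hence $\beta_k$, $\nabla\beta_k$ and $\partial_t\beta_k$ are uniformly bounded. In particular, $\dot\beta_k:=\partial_t\beta_k+(\phi_k\cdot\nabla)\beta_k$ satisfies $\|\dot\beta\|\le C$.

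If $f$ is smooth and its first two derivatives grow at most linearly, integration by parts gives
$$\langle\nabla f,\phi\rangle=\int\mathcal Af\,d\nu+\langle\nabla f,\beta\rangle.\tag{A.5}$$

*Step 1: evolve a test function.* Suppose $\lambda\ge\Lambda$ on $[a,b]$. Fix $t_1\in(a,b]$ and $\psi_1\in C_c^\infty$. Solve
$$\partial_t\psi=-\mathcal A\psi\quad\text{on }[a,t_1],\qquad\psi(t_1)=\psi_1.$$
This is the backward Kolmogorov equation of a diffusion with additive noise, whose drift has bounded spatial derivatives of every positive order. Differentiating its stochastic flow shows that $\psi$ and all its spatial derivatives are bounded. We use these bounds only to justify differentiating integrals.

Set $J=2\langle\nabla\psi,\phi\rangle-\|\nabla\psi\|^2$. By cutting off, $\nabla\psi$ lies in the range of $Q$. Therefore
$$N-J=\|\nabla\psi-Q\phi\|^2.\tag{A.6}$$

*Step 2: differentiate $J$.* Equations (1) and (A.5) give
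$$\frac d{dt}\int\mathcal A\psi\,d\nu=-\dot\lambda\langle\nabla\psi,\nabla H\rangle+\langle\nabla\mathcal A\psi,\beta\rangle,$$
$$\frac d{dt}\langle\nabla\psi,\beta\rangle=-\langle\nabla\mathcal A\psi,\beta\rangle+\langle\nabla\psi,\dot\beta\rangle+\langle\nabla^2\psi\,\beta,\phi\rangle,$$
$$\frac d{dt}\|\nabla\psi\|^2=\int\big(\mathcal A|\nabla\psi|^2-2\nabla\psi\cdot\nabla\mathcal A\psi\big)d\nu+2\langle\nabla^2\psi\,\beta,\nabla\psi\rangle .$$
By Bochner's identity, the last integrand equals
$$2p\lambda|\nabla^2\psi|^2+2p\,\nabla\psi\cdot(\lambda\nabla^2U+\nabla^2V)\nabla\psi .$$
Using (A.5) with $f=\psi$, we obtain $\frac12\dot J=-\dot\lambda\langle\nabla\psi,\nabla H\rangle+\mathcal R$, where
$$\mathcal R=-p\lambda\|\nabla^2\psi\|^2-p\langle\nabla\psi,(\lambda\nabla^2U+\nabla^2V)\nabla\psi\rangle+\langle\nabla^2\psi\,\beta,\phi-\nabla\psi\rangle+\langle\nabla\psi,\dot\beta\rangle .$$
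Let $X^2=\|\nabla^2\psi\|^2+\|\nabla\psi\|^2$. For $\Lambda$ large,
$$\mathcal R\le-p\min\{1,\kappa_0\}\lambda X^2+CX^2+CX\le C/\lambda .$$
These constants do not depend on $\psi$.

*Step 3: control the term containing $\dot\lambda$.* With equal weights, $\nabla H=(ps,\dots,ps)$ lies in the range of $Q$. To see this, truncate $\log(\bar\mu/\pi)$, cut it off and mollify. Hence $\langle Q\phi,\nabla H\rangle=\langle\phi,\nabla H\rangle=-\alpha H$. By (A.6),
$$|\langle\nabla\psi,\nabla H\rangle+\alpha H|\le\sqrt{I(N-J)} .$$
For any $\varepsilon>0$, it follows that
$$\dot J\le r+m(N-J),\qquad r=2\alpha H\dot\lambda+\frac C\lambda+\varepsilon|\dot\lambda|,\qquad m=\frac{|\dot\lambda|I}{\varepsilon}.$$
Both $r$ and $m$ are integrable and independent of $\psi$.

Put $R(t)=\int_a^tr$, $M(t)=\int_a^tm$ and $y=e^M(N-R)$. Then $\frac d{dt}[e^M(J-R)]\le my$. Integrate, use $J(a)\le N(a)$, and take the supremum over $\psi_1$. This gives
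$$y(t_1)\le N(a)+\int_a^{t_1}my\,dt\qquad\text{for every }t_1\in(a,b].$$
Grönwall's inequality yields $y\le N(a)e^M$, so $N(b)\le N(a)+R(b)$.

Now let $\varepsilon\to0$. By Lemma 2,
$$\Big|\int_a^bH\dot\lambda\,dt\Big|=\Big|[H\lambda]_a^b+\alpha\int_a^bH\lambda\,dt\Big|\le C\sqrt{H(a)} .$$
This proves the first claim.

*Step 4: negative multipliers.* If $\lambda\le-\Lambda$, the equation for $\psi$ is well posed forward in time. Solve it on $[t_1,b]$. The identities of Step 2 are unchanged, and now $\mathcal R\ge-C/|\lambda|$. Therefore
$$-\dot J\le-2\alpha H\dot\lambda+\frac C{|\lambda|}+\varepsilon|\dot\lambda|+m(N-J).$$
Step 3 with time reversed proves the second claim. ∎

**Proof of Proposition 2.** Constants may now depend on $c$. Put $\eta=c^2/(8K)$. By Lemma 4 and the bound $\lambda^2I\le C$, there is $c_1>0$ such that, on $[a,b]$,
$$N\le2\eta\ \Longrightarrow\ |\lambda|\sqrt H\ge2c_1,\qquad\qquad |\lambda|\sqrt H\ge c_1\ \Longrightarrow\ |\lambda|I\le C\sqrt H.\tag{A.7}$$
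Call a time *slow* if $N\le\eta$. By Lemma 2(iii), the other times have total measure at most $C/\eta$.

In setting (B), we have $|\lambda|I\le C\sqrt H$ at slow times and $|\lambda|I\le C\sqrt{I_0}$ at all times. Thus $\int_a^b|\lambda|I\,dt\le C$, and (2) finishes the proof.

In setting (E), let $t_0$ be a slow time with $\lambda(t_0)>0$. We claim that $\lambda\sqrt H>c_1$ throughout $[t_0,b]$, provided $\varepsilon_0$ is small. Otherwise, let $t_1$ be the first time of equality. On $[t_0,t_1]$ we have $\lambda\ge c_1/\sqrt H\ge c_1/\sqrt{\varepsilon_0}\ge\Lambda$. Lemmas 5 and 2(i) give
$$N(t_1)\le\eta+C\sqrt{\varepsilon_0}\le2\eta,$$
contradicting (A.7). In the same way, a slow time $t_0$ with $\lambda(t_0)<0$ gives $\lambda\sqrt H<-c_1$ throughout $[a,t_0]$.

Let $a'$ be the supremum of the slow times with $\lambda<0$, or $a$ if there are none. Let $b'$ be the infimum of the slow times with $\lambda>0$, or $b$ if there are none. The preceding paragraph shows that $a'\le b'$.

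On $(a,a')$ and $(b',b)$, (A.7) gives $|\lambda|I\le C\sqrt H$. So (2) bounds the integral of $G$ over each of these intervals. The interval $(a',b')$ contains no slow time, so its length is at most $C/\eta$. Since $|G|\le C$, the result follows. ∎

### A.4 Proofs for Sections 5 and 6

**Proof of Theorem 1.** There are $c,\varepsilon_1>0$ such that $F\le\gamma$ and $H\le\varepsilon_1$ imply $G\ge c$ and $\Pi\ge c$. Otherwise Lemma 1 would produce an element of $\mathcal Z$ with loss at most $\gamma<F^\sharp$.

Take $\varepsilon_0$ and $B$ from Proposition 2. Choose $t_0>0$ with $H_0e^{-\alpha t_0}\le\min\{\varepsilon_0,\varepsilon_1\}$. For $t_0<b<T$,
$$c(b-t_0)\le\int_{t_0}^bG\,dt\le B .$$
Thus $T\le T^*:=t_0+B/c$. The last sentence of (i) follows from Lemma 2(iii).

If a global regular solution had $F(t)+A\sqrt{H(t)}<F^\sharp$ at some time, restarting it there would contradict (i). Together with $H(t)\le H(0)e^{-\alpha t}$, this proves (ii). ∎

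**Proof of Theorem 2.** Here $\nabla V_k=4(x-m_k)$ and $\mathcal LV_k=4d-4x^\top\Sigma^{-1}(x-m_k)$. For feasible $\mu$,
$$G=4\sum_kp_k\,m_k^\top\Sigma^{-1}m_k,\qquad F=L(\pi)-2\sum_kp_k|m_k|^2.\tag{A.8}$$
For $\psi=|x|^2/2$ we have $\langle\nabla\psi,\nabla F\rangle=2F>0$, since the $\mu_k$ have densities. So $\Pi>0$ by (C2). Hence $\mathcal Z$ consists of the feasible decompositions whose means all vanish, and $F^\sharp=L(\pi)$ is the maximum feasible loss.

Along the flow,
$$\dot F\le\alpha H\,\|\nabla F\|/\|\nabla H\| .$$
This follows from Cauchy–Schwarz when $\lambda=\lambda^*$, and is immediate when $\lambda=0$. We also have $\|\nabla F\|^2=8F/K$ and $\|\nabla H\|^2=I/K$. The Gaussian log-Sobolev inequality $I\ge2H/\sigma^2$ then gives $\dot F\le2\alpha\sigma\sqrt{FH}$. By Lemma 2(i), $\sqrt F+2\sigma\sqrt H$ is nonincreasing.

If this quantity is ever smaller than $\sqrt{L(\pi)}$, Theorem 1(i) bounds the remaining lifespan. This proves (3) and the final claim. By Lemma 1 and (3), every limit point of a global regular solution is feasible with $F\ge L(\pi)$. By (A.8), it has $F=L(\pi)$ and zero means. ∎

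**Proof of Theorem 3.** Choose $f_n\in C_c^\infty$ with $\int f_n\,d\pi=0$, such that $\pi$ is the only probability measure annihilating all of them. Such a family is obtained from a countable uniformly dense subset of $C_c^\infty$ by subtracting multiples of one test function with $\pi$-mean one.

Let $O_\tau f(x)=\mathbb Ef(e^{-\tau}x+\sqrt{1-e^{-2\tau}}Z)$, with $Z\sim\pi$. This is the Ornstein–Uhlenbeck semigroup, whose generator is $\mathcal L$. Define
$$g_n(x,y)=\int_0^\infty O_\tau f_n(x)\,O_\tau f_n(y)\,d\tau .$$
We have $|\nabla^jO_\tau f_n|\le e^{-j\tau}\|\nabla^jf_n\|_\infty$ and
$$|O_\tau f_n(x)|\le C_n\min\Big\{e^{-\tau}(1+|x|),\ \frac{e^\tau}{1+|x|}\Big\}.$$
The first bound in the minimum uses the gradient estimate and the zero mean. The second uses $|f_n(v+z)|\le C_n(1+|z|)/(1+|v|)$. The minimum has integral at most $2$ in $\tau$. Hence $g_n$ and all its derivatives are bounded.

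Put $u(x)=\frac14\sin x_1$ and
$$\ell(x,y)=u(x)+u(y)-\sum_nw_ng_n(x,y).$$
Choose $w_n>0$ so small that the series and each of its differentiated series converge absolutely in the supremum norm, and
$$\sum_nw_n\|\nabla g_n\|_\infty\le\int|\nabla u|^2d\pi .$$
Then $\ell$ has the stated bounds.

For feasible $\mu$, we get $\langle\nabla u,\nabla F\rangle\ge\frac32\int|\nabla u|^2d\pi>0$, so $\Pi>0$ by (C2). The terms involving $u$ contribute nothing to $F$ or $G$, because $\int u\,d\pi=\int\mathcal Lu\,d\pi=0$.

Write $q_{kn}(\tau)=\int O_\tau f_n\,d\mu_k$, which tends to zero as $\tau\to\infty$. Then
$$F=-\sum_{k,n}p_kw_n\int_0^\infty q_{kn}^2\,d\tau,\qquad G=-\sum_{k,n}p_kw_n\int_0^\infty2q_{kn}q_{kn}'\,d\tau=\sum_{k,n}p_kw_n\,q_{kn}(0)^2 .$$
Thus every nontrivial feasible decomposition has $F<0$ and $G>0$, while the trivial one has $F=G=0$. The trivial decomposition is the unique maximizer, and $F^\sharp=0$.

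By Theorem 1(ii) and Lemma 1, every limit point of a global regular solution is feasible with $F\ge0$, and is therefore trivial. The compactness in Lemma 1 gives convergence of the whole trajectory. ∎
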